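\documentclass[11pt]{llncs}
\usepackage{fullpage,amsmath,amssymb}

\newcommand{\Oh}[1]{\ensuremath{\mathcal{O}\left( {#1} \right)}}
\newcommand{\Om}[1]{\ensuremath{\Omega\left( {#1} \right)}}
\newcommand{\E}{\mathrm{E}}

\begin{document}

\title{A Sharp Bound on the Alphabet a Markov Source Needs\\
    to Avoid Nearby Repeats and Almost Forget Its Past}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

Shearer's form of the Lov\'asz Local Lemma~\cite{She85} (see also~\cite{SS05}) limits how likely events can be if nearby ones exclude each other and distant ones are independent. Call a stationary source \((X_i)_{i \in \mathbb{Z}}\) over the alphabet \(\{0, \ldots, \sigma - 1\}\) \emph{$k$-spaced} if it never emits the same character in two positions at distance at most $k$. Let its \emph{dependence} $\beta$ be the total variation distance between the joint distribution of \((X_i)_{i \leq 0}\) and \((X_i)_{i > k}\) and the product of their distributions. If a $k$-spaced source has \(\beta = 0\), then no character has probability more than \(k^k / (k + 1)^{k + 1}\) (see, e.g.,~\cite{LSS97,MT12}), so \(\sigma > e k\). Holroyd and Liggett~\cite{HL16} used this kind of argument to prove lower bounds for colorings, and showed it is tight for \(k = 1\) by building a source with \(\sigma = 4\) and \(\beta = 0\). Running copies of their source along arithmetic progressions gives \(\beta = 0\) for any $k$, but with \(\sigma = 4^k\). There are other constructions for \(k = 1\)~\cite{HHL20,FLS26}, and constructions with longer ranges of dependence~\cite{HL16,Tim24}, but we know of none that approaches \(e k\) characters for large $k$, even if $\beta$ need only be small. For Markov sources small is the most we can ask: Schramm showed that a $k$-spaced Markov source of any order has \(\beta > 0\) (see~\cite[Proposition 3]{HL16}).

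The simplest $k$-spaced source chooses each character uniformly from those not among the last $k$. Its entropy is \(\log (\sigma - k)\), the most possible (our logarithms are natural), and Gagie~\cite{Gag09} used it to prove a lower bound for approximating entropy. His proof treats non-overlapping occurrences of a $k$-tuple as independent. They are not, although his bound is unaffected, because it needs only that each $k$-tuple has conditional probability at most \((\sigma - k)^{- k}\). Indeed, the dependence reaches past distance $k$: the character \(X_{k + 1}\) is one of \(X_{1 - k}, \ldots, X_0\) with probability \(1 - (1 - 1 / (\sigma - k))^k\), where independence would give \(k / \sigma\). Thus $\beta$ is bounded away from $0$ whenever $\sigma$ is proportional to $k$. We ask when some other Markov source can obey the same rule with almost no dependence past distance $k$, and how much entropy it must give up.

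We show the threshold is \(\sigma = e k\). Fix \(\epsilon > 0\) and let $k$ be large. If \(\sigma \geq (1 + \epsilon) e k\), then $k$-spaced Markov sources of order $\Oh{k}$ can make $\beta$ smaller than any given positive constant, and those of higher order can make it exponentially small in $\sigma$. If \(\sigma \leq (1 - \epsilon) e k\), then every $k$-spaced source has $\beta$ bounded away from $0$. When \(\sigma / k\) tends to a constant greater than $e$, we also find, to within \(o (1)\), the greatest entropy of $k$-spaced sources with \(\beta = o (1)\) and nearly equiprobable characters. We do not know whether order exactly $k$ suffices, nor whether a source that is not Markov can have \(\beta = 0\) with \((e + o (1)) k\) characters.

For the construction, fix \(k \geq 1\), \(0 < \delta \leq 1 / 2\) and an integer \(q \geq e (1 + \delta)^2 k\). We write \([a, b]\) for an interval of integers when discussing positions, and call a set of positions \emph{sparse} if any two of them differ by more than $k$. For a finite set $V$ of positions and a vector \(t = (t_i)_{i \in V}\), Shearer's polynomial is
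\[Z_V (t) = \sum_{\text{sparse } S \subseteq V}\ \prod_{i \in S} (- t_i)\,.\]
Call $t$ \emph{light} if \(0 \leq t_i \leq \delta / e\) for all $i$ and the sum of $t$ over any \(k + 1\) consecutive positions is at most \(1 / (e (1 + \delta))\), taking \(t_i = 0\) outside $V$. Our first lemma is a one-sided form of the usual induction for the Local Lemma.

\begin{lemma} \label{lem:positive}
If $t$ is light and \(z_n = Z_{V \cap (- \infty, n]} (t)\), then \(z_{n - k} / e \leq z_n \leq z_{n - 1}\) for all $n$. In particular, \(0 < Z_V (t) \leq 1\).
\end{lemma}

\begin{proof}
We have \(z_n = z_{n - 1} - t_n z_{n - k - 1}\), and \(z_n = 1\) to the left of $V$. We show by induction that \((1 - e t_n) z_{n - 1} \leq z_n \leq z_{n - 1}\). Suppose this holds at all positions before $n$. Since \(1 - v \geq e^{- (1 + \delta) v}\) for \(0 \leq v \leq \delta\),
\[z_{n - 1} \geq z_{n - k - 1} \prod_{j = n - k}^{n - 1} (1 - e t_j)
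\geq z_{n - k - 1} \exp \Bigl( - e (1 + \delta) \sum_{j = n - k}^{n - 1} t_j \Bigr)
\geq z_{n - k - 1} / e > 0\,.\]
Substituting into the recurrence completes the induction, and the display gives the remaining inequality. \qed
\end{proof}

The idea is to have $q$ characters race for each position, with $t_i$ the time at which position $i$ is won. We treat \(Z_V (t)\) as the probability that a given character has reached no position $i$ by time $t_i$. This makes no sense for large $t$, where $Z_V$ can be negative, so we keep only the light outcomes and show that little is lost.

Formally, let \(D_S = \prod_{i \in S} (- \partial / \partial t_i)\). If \(S \subseteq V\) is not sparse then \(D_S Z_V = 0\). Otherwise \(D_S Z_V = Z_{V'}\), where $V'$ consists of the positions in $V$ at distance more than $k$ from all of $S$. For an assignment $x$ of characters from \(\{0, \ldots, q - 1\}\) to some or all of the positions in $V$, let
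\[f_V (x, t) = \prod_{c = 0}^{q - 1} D_{x^{- 1} (c)} Z_V (t)\,.\]
By Lemma~\ref{lem:positive}, for light $t$ this is positive if no character repeats in $x$ within distance $k$, and $0$ otherwise. Let $Q_V$ be the measure with density $f_V$ on the pairs \((x, t)\) in which $x$ is defined on all of $V$ and $t$ is light. Its total mass \(\|Q_V\|\) is positive, and we set \(P_V = Q_V / \|Q_V\|\).

\begin{lemma} \label{lem:race}
Let \(\eta = (k + 2) e^{- \delta^2 q / 19}\).
\begin{enumerate}
\item[(a)] If $U$ and $U'$ are at distance more than $k$, then \(Q_{U \cup U'} = Q_U \times Q_{U'}\).
\item[(b)] If \(U \subseteq V\), then the marginal of $Q_V$ on the coordinates in $U$ is at most $Q_U$.
\item[(c)] If $W$ is an interval of \(m \leq k + 1\) positions, then the marginal of $Q_W$ on $t$ is the distribution of the first $m$ spacings of $q$ independent uniform points in the unit interval, restricted to the light vectors.
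\item[(d)] If $V$ is an interval, then \(1 - |V| \eta \leq \|Q_V\| \leq 1\).
\end{enumerate}
\end{lemma}

\begin{proof}
For (a), notice \(Z_{U \cup U'} = Z_U Z_{U'}\), and a vector on \(U \cup U'\) is light exactly when both its parts are.

For (b), let $x$ be any assignment that leaves \(i \in V\) unassigned, and let $x^c$ extend it by putting $c$ in position $i$. By the product rule, \(\sum_c f_V (x^c, t) = - \partial f_V (x, t) / \partial t_i\). Fix a light vector on \(V - \{i\}\). The values of $t_i$ that keep it light are those with \(0 \leq t_i \leq d\), for some \(d \geq 0\), and
\begin{equation} \label{eq:remove}
\sum_c \int_0^d f_V (x^c, t) \, \mathrm{d} t_i
= f_{V - \{i\}} (x, t) - f_V (x, t) \big|_{t_i = d}
\leq f_{V - \{i\}} (x, t)\,.
\end{equation}
Removing the positions of \(V - U\) one at a time proves (b). Taking \(U = \emptyset\) shows \(\|Q_V\| \leq 1\).

For (c), notice \(Z_W = 1 - \sum_i t_i\), so
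\[\sum_x f_W (x, t) = q (q - 1) \cdots (q - m + 1) \Bigl( 1 - \sum_i t_i \Bigr)^{q - m}\,,\]
which is the density of the spacings.

For (d), first consider such a short interval $W$. Each spacing exceeds \(\delta / e\) with probability at most \(e^{- \delta q / e}\). Their sum exceeds \(1 / (e (1 + \delta))\) only if at most $k$ of the points fall below that value. The expected number that do is \(q / (e (1 + \delta)) \geq (1 + \delta) k\) so, by a Chernoff bound,
\[1 - \|Q_W\| \leq (k + 1) e^{- \delta q / e} + \exp \left( - \frac{\delta^2 q}{2 e (1 + \delta)^3} \right) \leq \eta\,.\]
Now let \(V = [1, n]\). By the equality in~(\ref{eq:remove}) with \(i = n\),
\[\|Q_{[1, n - 1]}\| - \|Q_{[1, n]}\| = \sum_x \int f_V (x, t) \big|_{t_n = d} \, \mathrm{d} t_1 \cdots \mathrm{d} t_{n - 1}\,,\]
where we sum over assignments to \([1, n - 1]\) and integrate over light vectors. Here $d$ depends only on \(t_{n - k}, \ldots, t_{n - 1}\), and no position before \(n - k\) shares a lightness constraint with $n$. We can therefore apply the inequality in~(\ref{eq:remove}) to \(i = 1, \ldots, n - k - 1\) in turn, leaving $n$ unassigned and holding \(t_n = d\). This bounds the right side by the same expression with $V$ replaced by \(W = V \cap [n - k, n]\), which equals \(\|Q_{W - \{n\}}\| - \|Q_W\| \leq \eta\). Thus each new position costs at most $\eta$ of the mass. \qed
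\end{proof}

\begin{theorem} \label{thm:upper}
Suppose \(k \geq 1\), \(0 < \delta \leq 1 / 2\), \(\sigma - 1 \geq e (1 + \delta)^2 k\) and
\[26 (k + 1) e^{- \delta^2 (\sigma - 1) / 38} \leq \theta \leq 1 / 2\,.\]
Then there is a stationary ergodic $k$-spaced Markov source over \(\{0, \ldots, \sigma - 1\}\), of order $\Oh{(k / \theta) \log (1 / \theta)}$, with \(\beta \leq \theta\).
\end{theorem}

\begin{proof}
Let \(q = \sigma - 1\) and reserve the character $q$ as a marker. Let \(\gamma = \theta / (36 k)\) and \(M = k + \lceil (2 / \gamma) \log (18 / \theta) \rceil\). To draw a \emph{segment}, choose \(G \in [1, M]\) with probability proportional to \((1 - \gamma)^{G - 1}\), then draw a string of length \(G + 2 k\) from \(P_{[1, G + 2 k]}\). We call its middle $G$ positions its \emph{core}.

Take a doubly infinite sequence of independent segments, and put a \emph{joint} of $k$ characters between each consecutive pair. A joint starts with the marker. Each of its other characters, from left to right, is the smallest one that differs from all those already fixed within distance $k$; this is not the marker, since \(q > 2 k\). A joint thus depends only on the $k$ characters on either side of it. We make the process stationary as for any renewal process, by placing the origin uniformly in a length-biased pair of a joint and a segment. The resulting source is ergodic and $k$-spaced.

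Given that a position holds a marker, everything from there on is determined by the preceding $k$ characters and by fresh independent segments. There is a marker in every \(M + 3 k\) consecutive positions, so the source is Markov of order at most \(M + 4 k\).

To bound $\beta$, consider the following way to generate a past and a future that are independent. Choose \(a, b \geq 0\) independently, each equal to $j$ with probability \(\gamma (1 - \gamma)^j\). Fill \(U = [1 - a - k, 0]\) and \(U' = [k + 1, 2 k + b]\) independently from $P_U$ and $P_{U'}$. Then continue outward on both sides with joints and independent segments, which is possible because \(|U|, |U'| \geq k\).

If \(a + b + k \leq M\), then the probability that \([1 - a, k + b]\) is a core of our source is
\[\frac{\Pr [G = a + b + k]}{3 k + \E [G]}
\geq \frac{\gamma (1 - \gamma)^{a + b + k - 1}}{3 k + 1 / \gamma}
\geq (1 - 4 k \gamma) \, \gamma^2 (1 - \gamma)^{a + b}\,.\]
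Given that it is, its segment occupies \(V = [1 - a - k, 2 k + b]\), and the other segments are independent and have their usual distribution. By Lemma~\ref{lem:race}, both \(P_U \times P_{U'}\) and the marginal of $P_V$ on \(U \cup U'\) are at least the marginal of $Q_V$, which has mass at least \(1 - |V| \eta\). They are therefore within distance \(|V| \eta\) of each other. It follows that we can couple our source's past and future with the independent pair so that they differ with probability at most
\begin{eqnarray*}
\lefteqn{4 k \gamma + \Pr [a + b + k > M] + \E [a + b + 3 k] \, \eta}\\
& \leq & 4 k \gamma + 2 e^{- \gamma (M - k) / 2} + (3 k + 2 / \gamma) \eta\\
& \leq & \theta / 9 + \theta / 9 + 75 k \eta / \theta\\
& \leq & \theta / 3\,,
\end{eqnarray*}
where the last step uses \(\theta^2 \geq 676 k \eta\). A joint distribution within \(\theta / 3\) of some product is within $\theta$ of the product of its own marginals. \qed
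\end{proof}

For the lower bound and the entropy we need the limit of Shearer's polynomial as $k$ grows. For \(0 \leq \lambda \leq 1\), let
\[u_\lambda (s) = 1 + \sum_{j \geq 1} \frac{(- \lambda)^j \max (s - j + 1, 0)^j}{j!}\,.\]
This is continuous in \((\lambda, s)\), equals $1$ for \(s \leq 0\), and satisfies \(u_\lambda' (s) = - \lambda u_\lambda (s - 1)\) for \(s > 0\). Parts (b) and (c) of the next lemma are the classical oscillation criterion for this equation (see, e.g.,~\cite{GL91}), which we prove for completeness. From now on, $L$ is a fixed positive integer on which hidden constants may depend.

\begin{lemma} \label{lem:limit}
\begin{enumerate}
\item[(a)] Suppose \(0 \leq n \leq L k\), \(t_1, \ldots, t_n \geq 0\), and the sum of $t$ over each interval \(J \subseteq [1, n]\) is within \(\xi \leq 1\) of \(\lambda |J| / k\). Then \(|Z_{[1, n]} (t) - u_\lambda (n / k)| = \Oh{\xi + 1 / k}\).
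\item[(b)] If \(0 < \lambda < 1 / e\), then $u_\lambda$ is positive, is non-increasing, decays exponentially and satisfies \(u_\lambda (s - 1) \leq e u_\lambda (s)\).
\item[(c)] If \(\lambda > 1 / e\), then $u_\lambda$ takes a negative value.
\end{enumerate}
\end{lemma}

\begin{proof}
A sparse subset of \([1, n]\) has at most $L$ elements. In the sum over sparse sets \(i_1 < \cdots < i_j\), each index ranges over an interval when the others are fixed. Replacing the $j$ factors by \(\lambda / k\) one at a time therefore changes the sum by at most \(j \xi (L + 1)^{j - 1}\). There are \(\binom{\max (n - (j - 1) k, 0)}{j}\) such sets, and (a) follows.

For (b), choose $\delta$ with \(e (1 + \delta) \lambda < 1\). The constant vector \(\lambda / k\) is light for large $k$, so Lemma~\ref{lem:positive} and (a) show $u_\lambda$ is non-increasing and \(u_\lambda (s - 1) \leq e u_\lambda (s)\). Hence $u_\lambda$ is positive, and \(u_\lambda' (s) \leq - \lambda u_\lambda (s)\) for \(s > 0\).

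For (c), suppose \(u = u_\lambda\) is never negative. Then it is non-increasing and, for \(s \geq 0\),
\[u (s) \geq u (s) - u (s + 1 / 2) \geq (\lambda / 2) \, u (s - 1 / 2)\,.\]
So $u$ is positive and \(r (s) = - u' (s) / u (s) = \lambda u (s - 1) / u (s)\) is bounded for \(s > 0\). For \(s > 1\) we have \(r (s) = \lambda \exp \int_{s - 1}^s r\), so \(\rho = \liminf_{s \to \infty} r (s)\) is finite and positive and satisfies \(\rho \geq \lambda e^\rho \geq \lambda e \rho\). Thus \(\lambda \leq 1 / e\). \qed
\end{proof}

\begin{lemma} \label{lem:absent}
For any $k$-spaced source, let \(p_c = \Pr [X_0 = c]\), and let \(y_c (n)\) be the probability $c$ is absent from \(X_1, \ldots, X_n\), with \(y_c (n) = 1\) for \(n \leq 0\). Then
\begin{equation} \label{eq:step}
\sum_c \bigl| y_c (n - 1) - y_c (n) - p_c \, y_c (n - k - 1) \bigr| \leq 2 \beta
\end{equation}
for every \(n \geq 1\), and
\begin{equation} \label{eq:close}
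\sum_c \max_{0 \leq n \leq L k} \bigl| y_c (n) - u_{k p_c} (n / k) \bigr| = \Oh{k \beta + \sigma / k}\,.
\end{equation}
\end{lemma}

\begin{proof}
Because the source is $k$-spaced, \(p_c \leq 1 / (k + 1)\), and \(y_c (n - 1) - y_c (n)\) is the probability that \(X_n = c\) and $c$ is absent from \(X_1, \ldots, X_{n - k - 1}\). If \((X_i)_{i \leq n - k - 1}\) and \((X_i)_{i \geq n}\) were independent, this event would have probability \(p_c \, y_c (n - k - 1)\). The events for different characters are disjoint, which gives~(\ref{eq:step}).

Let \(\Delta_c (n)\) be the term for $c$ in~(\ref{eq:step}), and let \(m_c (n)\) be the maximum of \(|y_c (j) - Z_{[1, j]} (p_c, \ldots, p_c)|\) over \(j \leq n\). The polynomials satisfy the same recurrence as $y_c$ with no error, so \(m_c (n) \leq (1 + p_c) m_c (n - 1) + \Delta_c (n)\) and \(m_c (0) = 0\). Therefore
\[\sum_c m_c (L k) \leq e^L \sum_{n = 1}^{L k} \sum_c \Delta_c (n) \leq 2 e^L L k \beta\,.\]
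Now~(\ref{eq:close}) follows from Lemma~\ref{lem:limit}(a) with \(\xi = 0\). \qed
\end{proof}

\begin{theorem} \label{thm:lower}
For any \(0 < \epsilon < 1\) there is a \(\beta_0 > 0\) such that, for sufficiently large $k$, every $k$-spaced source with \(\sigma \leq (1 - \epsilon) e k\), Markov or not, has \(\beta \geq \beta_0\).
\end{theorem}

\begin{proof}
Call $c$ frequent if \(k p_c \geq (1 + \epsilon) / e\). The other characters have total probability at most \(1 - \epsilon^2\), and every character has \(p_c < 1 / k\), so at least \(\epsilon^2 k\) characters are frequent.

By Lemma~\ref{lem:limit}(c), continuity and compactness, there are $L$ and \(\kappa > 0\), depending only on $\epsilon$, such that \(\min_{0 \leq s \leq L} u_\lambda (s) \leq - 2 \kappa\) whenever \((1 + \epsilon) / e \leq \lambda \leq 1\). Since $y_c$ is never negative, for large $k$ each frequent character contributes at least $\kappa$ to~(\ref{eq:close}). Hence \(\epsilon^2 \kappa k = \Oh{k \beta + 1}\), which bounds $\beta$ away from $0$. \qed
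\end{proof}

Above the threshold, Lemma~\ref{lem:absent} determines how long characters wait between occurrences, and that limits the entropy. Our last theorem says the race loses nothing more.

\begin{theorem} \label{thm:entropy}
Suppose \(k \to \infty\) and \(k / \sigma \to \lambda\), with \(0 < \lambda < 1 / e\). Any $k$-spaced sources with \(\beta = o (1)\) and \(\max_c p_c \leq (1 + o (1)) / \sigma\) have entropy at most
\[\log \sigma - 1 - \lambda \int_0^\infty u_\lambda (s) \log u_\lambda (s) \, \mathrm{d} s + o (1)\,.\]
There are such sources, stationary ergodic and Markov of order $\Oh{k \log^3 k}$, that attain this bound to within \(o (1)\).
\end{theorem}

\begin{proof}
Write \(u = u_\lambda\). The assumption on $p_c$ implies \(k p_c = \lambda + o (1)\) for all but \(o (\sigma)\) characters. So, by~(\ref{eq:close}), the average over $c$ of \(|y_c (\lfloor s k \rfloor) - u (s)|\) tends to $0$ for each fixed $s$.

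Let $A_c$ be the least \(j \geq 1\) with \(X_{- j} = c\), or $\infty$ if there is none, and let \(T = A_{X_0} > k\). We have \(\Pr [A_c > n] = y_c (n)\) so, for $c$ chosen uniformly and independently of the source, \(A_c / k\) converges in distribution to a variable with tail \(u (s)\) and density \(\lambda u (s - 1)\) on \(s > 0\). By~(\ref{eq:step}),
\[\Pr [T > n] = \sum_c (y_c (n) - y_c (n + 1)) = \sum_c p_c \, y_c (n - k) + o (1)\,,\]
so \(T / k\) converges in distribution to a variable with tail \(u (s - 1)\) and density \(\lambda u (s - 2)\) on \(s > 1\).

Let \(w (s) = 0\) for \(s \leq 1\), let \(w (s) = u (s - 2) / u (s - 1)\) for \(s > 1\), and let \(w (\infty) = 1\). By Lemma~\ref{lem:limit}(b), $w$ is continuous and between $1$ and $e$ for \(s > 1\). The entropy \(H = H (X_0 \mid X_{- 1}, X_{- 2}, \ldots)\) is at most the expected logarithmic loss of any predictor (see, e.g.,~\cite{CT06}). Predicting $c$ with probability proportional to \(w (A_c / k)\) and using Jensen's Inequality, we get
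\[H \leq \log \E \Bigl[ \sum_c w (A_c / k) \Bigr] - \E [\log w (T / k)]\,.\]
The first term is \(\log \sigma + o (1)\), because \(\int_1^\infty \lambda u (s - 1) w (s) \, \mathrm{d} s = \int_1^\infty \lambda u (s - 2) \, \mathrm{d} s = 1\). The second, with its sign, tends to
\[\int_1^\infty \lambda u (s - 2) \bigl( \log u (s - 1) - \log u (s - 2) \bigr) \, \mathrm{d} s
= - 1 - \lambda \int_0^\infty u \log u\,,\]
by the substitution \(v = u (s - 1)\) in the first part. This proves the upper bound.

Now take the source from Theorem~\ref{thm:upper} with \(\theta = 1 / \log^2 k\) and a fixed \(\delta \leq 1 / 2\) such that \(e (1 + \delta)^2 \lambda < 1\). Since \(\E [G] = \Om{1 / \gamma}\), joints start at rate $\Oh{\theta / k}$. Each character occurs at most once per joint and $P_V$ is symmetric in the characters, so \(p_c \leq 1 / q + \Oh{\theta / k}\). The source thus meets our assumptions, and \(T / k\) has the limit found above.

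Keep the vector $t$ drawn along with each segment $x$. Every segment's interval $V$ has length $\Oh{k \log^3 k}$, so \(\|Q_V\| = 1 - o (1)\) uniformly. By Lemma~\ref{lem:race}(b) and (c), \(\E [t_i] \leq (1 + o (1)) / \sigma\) under $P_V$. The exponential distribution maximizes differential entropy among non-negative variables of a given mean, so the differential entropy of $t$ given $x$ is at most \(|V| (1 - \log \sigma + o (1))\). The joint entropy of \((x, t)\) is \(\log \|Q_V\| - \E [\log f_V]\). Subtracting,
\[H (x) \geq |V| (\log \sigma - 1 - o (1)) - \E [\log f_V (x, t)]\,.\]

If the character in position $i$ last occurred in position $j$ of the same segment, let \(g_i = - \log Z_{[j + k + 1, i - k - 1]} (t)\). For all other positions, including those in joints, let \(g_i = 0\). Each factor \(D_{x^{- 1} (c)} Z_V\) of $f_V$ is the product of the polynomials of the intervals that remain after deleting every position within distance $k$ of an occurrence of $c$. These polynomials are all at most $1$, so \(g_i \geq 0\) and \(- \log f_V \geq \sum_{i \in V} g_i\). Conditioning on where the segments lie and discarding the joints cannot increase the entropy, so averaging over the segments gives
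\[H \geq (1 - \Oh{\theta}) (\log \sigma - 1 - o (1)) + \E [g_0] = \log \sigma - 1 + \E [g_0] - o (1)\,.\]

Finally, with probability \(1 - o (1)\) the interval \([- L k, 0]\) lies in one segment. Divide \([- L k, - 1]\) into $L$ blocks of $k$ positions. By Lemma~\ref{lem:race}(b) and (c), the distribution of $t$ on each block is at most \(1 + o (1)\) times that of the first $k$ spacings of $q$ uniform points. By the Glivenko--Cantelli Theorem, with probability \(1 - o (1)\) the sum of $t$ over every interval \(J \subseteq [- L k, - 1]\) is then \(\lambda |J| / k + o (1)\), uniformly in $J$. In that case Lemma~\ref{lem:limit}(a) and (b) give \(g_0 = - \log u (T / k - 2) + o (1)\) whenever \(T \leq L k\). Since $g_0$ is never negative,
\[\liminf \E [g_0] \geq - \int_1^L \lambda u (s - 2) \log u (s - 2) \, \mathrm{d} s\,.\]
Letting \(L \to \infty\) completes the proof. \qed
\end{proof}

\end{document}
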